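# The Minimax Price of Discrete Weak Features in Realizable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak features learning, some discrete features are seen during training only in degraded form, and new labels are predicted from the remaining features. Sugiyama and Uchida (2025) bound the prediction risk through the errors of feature estimators. We study how far such guarantees can be improved in the realizable setting of their consistency theorems, with binary labels and known observation channels.

Suppose there are $m\ge2$ weak features, each from a class of growth dimension at most $d$, where $d\ge6$, and the label class has VC dimension at most $v$. We give each channel an explicit price $\tau_j\in[1,1+\log m]$ and set $N=v+d\sum_j\tau_j$. In the worst case over classes, the minimax expected risk from $n\ge N$ examples lies between $cN/n$ and $C(1+\log^*n)^2N/n$. It is $\Theta(N/n)$, with universal constants, for all channels when $n\le Ne^{e^m}$. The same holds for every $n\ge N$ in the standard models of missing, complementary and candidate-set features.

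In particular, revealing 1% of the exact values gives the same worst-case order as revealing all of them, whereas flipping 1% of binary values gives the same order as revealing none. Estimating the features first and the label model second can lose a factor of order $m/\log m$.

## 1. Introduction

Training data often contain features that are missing, misrecorded, or known only to lie in a set. Sugiyama and Uchida (2025) call these weak features (WFs) and treat them in one framework. Models $g_1,\dots,g_m$ estimate the exact values from the ordinary features $x$, and a model $f$ predicts the label as $f(\boldsymbol g(x),x)$. Their error bounds contain the sum of the errors of the $g_j$. For complementary features with $k$ values and Rademacher complexities of order $\sqrt{d/n}$, their bound on this sum has order $mk^2\sqrt{d/n}$.

The final predictor, however, depends on $x$ alone, so a learner could ignore the WFs and fit the composition directly. In the realizable case, classical VC theory then gives risk $O((v+dm\log m)/n)$. Exact binary features give $O((v+dm)/n)$. This leaves open where a given kind of WF falls between the two rates, and whether accurate feature estimation is the right way to use it.

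Our contributions concern realizable binary prediction with known channels:

1. We define the price of a channel as the reciprocal of an expected truncated log-likelihood ratio (Section 3.2).
2. We prove a lower bound of order $\min\{1,N/n\}$ for every algorithm and all channels, when $d\ge6$. Its channel-dependent part already holds for unions of halfspaces (Section 4.2).
3. We give a learner that attains this bound up to a squared iterated logarithm, and up to a constant in the cases listed in the abstract (Section 4.3).
4. We prove a lower bound for sequential learning, and for any analysis that pays the sum of the feature errors (Section 4.4). One example shows that WFs and labels together can beat either source alone by an unbounded factor (Section 5).

## 2. Related work

### 2.1. Learning with and without Intermediate Supervision

Blumer et al. (1989) bounded the VC dimension of $m$-fold unions by $O(dm\log m)$. Eisenstat and Angluin (2007) and Eisenstat (2009) showed that the logarithm is necessary, and Csikós et al. (2018) proved this for halfspaces. These are the closest earlier lower bounds, and they correspond to a channel that reveals nothing. We borrow from Eisenstat and Angluin the use of short sets with small overlaps. Shattering does not suffice here, because the WFs carry information about the individual sets.

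WFs are also privileged information in the sense of Vapnik and Vashist (2009). For exact chains of thought, Hanneke et al. (2026) removed the dependence on chain length, and Li (2026) obtained the optimal sample complexity. Altabaa et al. (2025) give upper bounds for mixtures of annotated and unannotated examples. We treat separately chosen features observed through arbitrary finite channels. To our knowledge, the dependence of the minimax risk on these channels had not been determined.

### 2.2. Noisy Labels and Voting

Learning through a known channel is studied by van Rooyen and Williamson (2015). Constant label noise forces a logarithmic factor for rich classes (Massart and Nédélec, 2006), and Theorem 4.5 adapts that phenomenon to general channels.

Our voting lemma uses the level-set argument of Aden-Ali et al. (2024), here applied separately to wrong votes and undecided votes. Training on an earlier predictor's mistakes goes back to Schapire (1990). Replacing a likelihood ratio $\lambda$ by $(1+\lambda)/2$ is a standard device (van de Geer, 2000).

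## 3. Formulation

### 3.1. Realizable Learning with WFs

Logarithms are natural, $\log_+=\max\{0,\log\}$, and $c,C$ and the constants in $\asymp$ are universal. The input space $\mathcal X$ is countable, which avoids questions of measurability.

Fix integers $m\ge2$ and $d,v\ge1$. For $j\in[m]$, let $W_j(z\mid a)$ be a known channel between finite sets, with at least two input values. A training example $(X,Z_1,\dots,Z_m,Y)$ is generated by

$$X\sim P,\qquad Z_j\sim W_j(\cdot\mid g_j^*(X)),\qquad Y=h^*(X):=f^*(\boldsymbol g^*(X),X)\in\{0,1\}.$$

The $Z_j$ are independent given $X$. The distribution $P$ and the functions $g_j^*\in\mathcal G_j$ and $f^*\in\mathcal F$ are unknown. This is the realizability assumption of Theorems 4.3 and 4.5 of Sugiyama and Uchida (2025). The risk of $h:\mathcal X\to\{0,1\}$ is $R(h)=P(h\ne h^*)$, which for $h(x)=f(\boldsymbol g(x),x)$ is their $R_{l,\boldsymbol g}(f)$ under the 0-1 loss.

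We assume that $\mathcal F$ has VC dimension at most $v$. We also assume that each $\mathcal G_j$ has *growth dimension* at most $d$: it has at most $(et/d)^d$ patterns on any sequence of $t\ge d$ points. By Sauer's lemma, this holds for binary classes of VC dimension at most $d$. The minimax risk from $n$ independent examples is

$$\mathcal M_n=\sup_{\mathcal X,\mathcal F,\mathcal G_1,\dots,\mathcal G_m}\ \inf_{\hat h}\ \sup_{P,f^*,\boldsymbol g^*}\mathbb E R(\hat h).$$

The infimum is over all algorithms, so it covers their class LAC-dWFL.

### 3.2. The Price of a Channel

**Definition 3.1.** For $L\ge1$, the price $\tau_W(L)$ is given by

$$\frac1{\tau_W(L)}=\min_{a\ne b}\ \mathbb E_{Z\sim W(\cdot\mid b)}\min\left\{1,\ \frac1L\Big(1+\log_+\frac{W(Z\mid b)}{W(Z\mid a)}\Big)\right\}.\tag{3.1}$$

A ratio with zero denominator is $+\infty$. We put

$$L_0=1+\log m,\qquad \tau_j=\tau_{W_j}(L_0),\qquad N=v+d\sum_j\tau_j .$$

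At level $L_0$, an observation with likelihood ratio at least $m$ counts as an exact value, and weaker evidence counts fractionally.

Let $p_W=\min_{a\ne b}W(\{z:W(z\mid a)=0\}\mid b)$ be the smallest probability of ruling out a wrong value. The definition gives

$$1\le\tau_W(L)\le\min\{L,1/p_W\},\qquad \tau_W(L)\le\tau_W(L')\le\frac{L'}L\tau_W(L)\quad(L\le L').\tag{3.2}$$

### 3.3. Halfspace Instances

A *halfspace instance* fixes two values $a_j\ne b_j$ for each feature and takes $\mathcal X=\mathbb Z^d$. The class $\mathcal G_j$ consists of the functions equal to $b_j$ on a halfspace $\{\langle w,x\rangle\ge0\}$ and to $a_j$ elsewhere. It has VC dimension $d$. The class $\mathcal F$ contains a single function, which equals 1 exactly when some feature $j$ equals $b_j$.

## 4. Theoretical analysis

### 4.1. Voting with Abstention

The *vote* $\bar u$ of seven independent copies of a random finite-valued function $\hat u$ is the value shared by at least four copies. If there is no such value, the vote is $\bot$. Call $e:\mathcal X\to[0,1]$ *$\varepsilon$-light on $Q$* if

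$$\textstyle\int_Ae\,dP\le\varepsilon+\sqrt{\varepsilon P(A)}\qquad\text{for all }A\subseteq Q.$$

The following lemma is proved in Appendix A.1.

**Lemma 4.1.** *Fix a target function $u^*$.*

*(i) If $e_1(x)=\max_{a\ne u^*(x)}\Pr[\hat u(x)=a]$ is $\varepsilon$-light on $Q$, then $\mathbb EP(Q\cap\{\bar u\notin\{u^*,\bot\}\})\le420\varepsilon$.*

*(ii) If $e_2(x)=\Pr[\hat u(x)\ne u^*(x)]$ is $\varepsilon$-light on $Q$, then $\mathbb EP(Q\cap\{\bar u=\bot\})\le420\varepsilon$.*

The distinction matters because the learner knows where a vote abstains. The labels can repair such a region at a cost that is only logarithmic in its size.

### 4.2. A Lower Bound for All Algorithms

The proof of the next theorem is in Appendix A.2.

**Theorem 4.2.** *For $d\ge6$, all channels and all $n\ge1$,*

$$\mathcal M_n\ge c\min\{1,N/n\}.$$

*Moreover, some halfspace instance has minimax risk at least $c\min\{1,d\sum_j\tau_j/n\}$.*

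In the construction, feature $j$ is active on random line segments of about $\tau_j$ points. The WFs leave polynomially many plausible positions for each segment. We show that the union of the segments then retains a constant amount of entropy per point.

### 4.3. An Upper Bound

Write $\operatorname{lg}y=\log(1+y)$, let $\operatorname{lg}^{(t)}$ be its $t$-fold iterate, and set

$$T=1+\min\{t\ge0:\operatorname{lg}^{(t)}(n/N)\le m\}.$$

Then $T=O(1+\log^*n)$, and $T\le4$ whenever $n\le Ne^{e^m}$. The following theorem is proved in Appendix A.3.

**Theorem 4.3.** *For all channels and all $n\ge1$,*

$$\text{(a)}\quad\mathcal M_n\le CT^2\,\frac Nn,\qquad\qquad\text{(b)}\quad\mathcal M_n\le\frac Cn\Big(v+d\sum_j\min\{1/p_{W_j},L_0\}\Big).$$

The learner takes votes of maximum likelihood estimates of the features, and fits the labels while leaving undecided feature values free. Done once, this pays the price at a level of about $\log(n/d)$.

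To lower the level, we first train a predictor from the labels alone. It makes few mistakes, so the feature classes have few patterns on those mistakes, and the likelihood can be weighted more heavily there. A cascade of $T$ such learners decides where to reverse the first predictor.

Theorems 4.2 and 4.3 immediately give the following.

**Corollary 4.4.** *Let $d\ge6$ and $n\ge N$. Then $\mathcal M_n\asymp N/n$ if $n\le Ne^{e^m}$. The same holds for all $n\ge N$ over any family of channels with $\tau_j\asymp\min\{1/p_{W_j},L_0\}$.*

### 4.4. Analysis of Sequential Learning

Sequential learning estimates $\boldsymbol g$ without the labels and then selects $f\in\mathcal F$. In a halfspace instance $\mathcal F$ has one element, so the resulting predictor does not use the labels at all. The next theorem is proved in Appendix A.4.

**Theorem 4.5.** *Let $d\ge6$ and $n\ge256dm$. For all channels, there is a halfspace instance on which every predictor computed without the labels has worst-case expected risk at least*

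$$\frac{cd}n\sum_j\tau_{W_j}\Big(\log\frac n{dm}\Big).\tag{4.1}$$

*The same bound holds for $\mathbb E\sum_jP(\hat g_j\ne g_j^*)$, for all feature estimators computed without the labels.*

If $\mathcal F$ consists of one constant function, the labels are uninformative, and the second statement applies to every estimator. Hence no bound containing the sum of the feature errors as an additive term can certify a worst-case rate below (4.1). This covers Theorems 4.2 and 4.4 of Sugiyama and Uchida (2025), whichever method estimates the features.

## 5. Examples

The following orders come from substituting into (3.1).

| Weak feature | Order of $\tau_j$ |
|---|---|
| Revealed with probability $p$, otherwise missing | $\min\{1/p,\ \log m\}$ |
| Uniform complementary value among $k$ values | $\min\{k,\ \log m\}$ |
| Uniform candidate set of size $s<k$ containing the exact value | $\min\{\frac{k-1}{k-s},\ \log m\}$ |
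| Binary value flipped with probability $\eta\in(0,\frac12]$ | $1+\frac{\log m}{\log(1/\eta)}$ |

In the first three rows, $1/\tau_W(L)=p_W+(1-p_W)/L$. Corollary 4.4 therefore applies to them for every $n\ge N$, as it does to flips with $\eta\ge0.01$. Take $d\ge6$ and $n\ge N$ below.

**Complementary features.** The minimax risk has order $(v+dm\min\{k,\log m\})/n$. The price is linear in $k$ until $k$ reaches order $\log m$, and is constant in $k$ thereafter.

**Missing versus misobserved values.** With $p=0.01$, the order is $(v+dm)/n$, as with exact features. With $\eta=0.01$, it is $(v+dm\log m)/n$, as with no WFs. Flipped features have bounded price exactly when $\eta$ is polynomially small in $m$.

**Using both sources.** Consider a halfspace instance with flips at rate $\eta=1/m$, with $m$ large and $n=\lceil dme^m\rceil$.

- Using both sources gives minimax risk $\Theta(dm/n)$, by Theorems 4.2 and 4.3.
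- Ignoring the WFs gives $\Omega(dm\log m/n)$, by Theorem 4.2 with $\eta=1/2$.
- Sequential learning gives $\Omega(dm^2/(n\log m))$, by Theorem 4.5.

## 6. Conclusion

In realizable binary prediction with known channels, each WF contributes $d\tau_j$ to the worst-case sample complexity. For $d\ge6$, this is sharp up to constants in the regimes of Corollary 4.4, and up to a squared iterated logarithm otherwise. Estimating the features requires likelihood evidence on the scale $\log(n/dm)$, while the price for prediction is set at the scale $\log m$. Bounds that pass through the feature errors cannot capture this difference.

## References

- Aden-Ali, I., Høgsgaard, M. M., Larsen, K. G., and Zhivotovskiy, N. Majority-of-three: The simplest optimal learner? arXiv:2403.08831, 2024.
- Altabaa, A., Montasser, O., and Lafferty, J. CoT information: Improved sample complexity under chain-of-thought supervision. arXiv:2505.15927, 2025.
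- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Csikós, M., Kupavskii, A., and Mustafa, N. Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018.
- Eisenstat, D. $k$-fold unions of low-dimensional concept classes. *Information Processing Letters*, 2009.
- Eisenstat, D. and Angluin, D. The VC dimension of $k$-fold union. *Information Processing Letters*, 2007.
- Hanneke, S., Mehalel, I., and Moran, S. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- Li, Z. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
- Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
- Schapire, R. The strength of weak learnability. *Machine Learning*, 1990.
- Sugiyama, K. and Uchida, M. A unified framework for generalization error analysis of learning with arbitrary discrete weak features. *ICML*, 2025.
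- van de Geer, S. *Empirical Processes in M-Estimation*. Cambridge, 2000.
- van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.
- van Rooyen, B. and Williamson, R. Learning in the presence of corruption. arXiv:1504.00091, 2015.
- Vapnik, V. and Vashist, A. A new learning paradigm: Learning using privileged information. *Neural Networks*, 2009.

## A. Proofs

### A.1. Proof of Lemma 4.1

Let $e$ be $\varepsilon$-light on $Q$, and put $A=Q\cap\{e>t\}$ for $0<t\le1$. Then $tP(A)\le\varepsilon+\sqrt{\varepsilon P(A)}$, so $P(A)\le4\varepsilon/t^2$. Hence

$$\int_Qe^3\,dP\le\int_0^13t^2\cdot\frac{4\varepsilon}{t^2}\,dt=12\varepsilon .$$

A wrong vote at $x$ has probability at most $\binom74\sum_{a\ne u^*(x)}\Pr[\hat u(x)=a]^4\le35e_1(x)^3$. An abstention requires at least four wrong copies, so it has probability at most $35e_2(x)^3$. Integrating over $Q$ proves both claims. ∎

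### A.2. Proof of Theorem 4.2

Write $\mathbf X$ for the sequence of training inputs.

**Lemma A.1.** *Let $(a,b)$ attain the minimum in (3.1), and let $e^{-2L}\le\pi\le1/2$. Let $\sigma$ be a random subset of a finite set $U$, independent of $\mathbf X$, that contains each point with probability at most $\pi$. Suppose a feature equals $b$ on $\sigma$ and $a$ on $U\setminus\sigma$. Then its observations $\mathbf Z$ in $U$ satisfy*

$$I(\sigma;\mathbf X,\mathbf Z)\le4nP(U)\,\pi L/\tau_W(L).$$

*Proof.* Write $W_a=W(\cdot\mid a)$ and $\nu=(1-\pi)W_a+\pi W_b$. Then $\mathrm{KL}(W_a\|\nu)\le-\log(1-\pi)\le2\pi$. Since $W_b/\nu\le\min\{1/\pi,\,2W_b/W_a\}$, we also have $\mathrm{KL}(W_b\|\nu)\le2L/\tau_W(L)$.

Given $\mathbf X$, the mutual information is at most the average divergence from the product of copies of $\nu$. Each example in $U$ therefore contributes at most $2\pi L/\tau_W(L)+2\pi\le4\pi L/\tau_W(L)$. ∎

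**Elementary cases.** Suppose the labels of $D$ points can be chosen independently, without affecting observations at any other point. Give each of them mass $\frac12\min\{1/D,1/n\}$ and a uniform random label, and put the remaining mass on an uninformative point. Each of the $D$ points is unseen with probability at least $1/2$, so the expected risk is at least $\frac18\min\{1,D/n\}$.

This applies with $D=v$, taking singleton classes $\mathcal G_j$ and letting $\mathcal F$ consist of all functions of $x$ supported on $v$ fixed points. It also applies with $D=d$ in any halfspace instance: use the basis vectors and the origin, and make features $2,\dots,m$ inactive on the basis vectors.

It thus remains to prove the halfspace claim for $m$ larger than a universal constant. Choose $(a_j,b_j)$ attaining (3.1) at level $L_0$.

**Construction.** Embed $K=\lfloor d/6\rfloor$ copies of $\mathbb Z^2$, called blocks, in $\mathbb Z^d$. Each copy places $(1,x_1,x_2,x_1^2,x_1x_2,x_2^2)$ in its own six coordinates and zeros elsewhere. A halfspace can then realize an independently chosen quadratic inequality on each block. Set

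$$s_j=\lceil\tau_j\rceil+1,\quad \Sigma=\sum_js_j,\quad S=\lceil3L_0\rceil,\quad q=\lceil16\Sigma/S\rceil,\quad U=[2S]\times[2q].$$

We have $\tau_j+1\le s_j\le3\tau_j\le S$ and $2m\le\Sigma\le3mL_0$. For large $m$, it follows that

$$16\Sigma\le Sq\le32\Sigma\le e^{2L_0},\qquad q\lfloor q/S\rfloor\ge m^{3/2}.$$

Independently for each block and each $j$, draw $u\in[S]\times[q]$ and $\alpha\in[\lfloor q/S\rfloor]$ uniformly. Let feature $j$ equal $b_j$ exactly on the segment

$$\sigma_j=\{u+t(1,\alpha):t=0,\dots,s_j-1\}\subseteq U.$$

This is realizable, because $\sigma_j$ is the set of integer solutions of

$$(x_1-u_1)(u_1+s_j-1-x_1)-S^2\big(x_2-u_2-\alpha(x_1-u_1)\big)^2\ge0.$$

Each point belongs to $\sigma_j$ with probability at most $\pi_j=s_j/(Sq)$, and $\sum_j\pi_j\le1/16$. Each fixed line contains $\sigma_j$ with probability at most $1/(q\lfloor q/S\rfloor)\le m^{-3/2}$.

Let $\theta=1/6144$ and $\gamma=\min\{1,\theta K|U|/n\}$. Spread mass $\gamma$ uniformly over the $K$ copies of $U$. Put the remaining mass at the origin, where the observations do not depend on the target.

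Fix one block, so that $nP(U)\le\theta|U|$. Given $\mathbf X$, the data outside this block are independent of its segments and data, and may be discarded. Let $\mathbf Z_j$ denote the observations of feature $j$ in the block, and let $\mathbf Z$ collect them all. Given $(\mathbf X,\mathbf Z)$, the segments are independent, and the posterior $\rho_j$ of $\sigma_j$ depends only on $(\mathbf X,\mathbf Z_j)$. The set of points with label 1 is $V=\bigcup_j\sigma_j$.

**Step 1: the true line has small posterior mass.** Lemma A.1 gives

$$I(\sigma_j;\mathbf X,\mathbf Z_j)\le16\theta s_jL_0/\tau_j\le L_0/128.$$

Let $\ell_j$ be the line through $\sigma_j$, and let $\imath$ be the logarithm of its posterior probability divided by its prior probability. Then $\mathbb E\imath\le L_0/128$. Since $\mathbb Ee^{-\imath}\le1$, the negative part of $\imath$ has mean at most 1. For large $m$,

$$\Pr\big[\rho_j\{\sigma:\sigma\subset\ell_j\}>m^{-1/2}\big]\le\Pr[\imath>\log m]\le\frac{1+L_0/128}{\log m}\le\frac14.$$

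**Step 2: other segments rarely lie in $V$.** Condition on $(\mathbf X,\mathbf Z_j,\sigma_j)$. This fixes $\rho_j$ and leaves the other segments independent with their prior laws.

Fix a segment $\sigma$ in the support of $\rho_j$ that lies on a line $\ell\ne\ell_j$, and choose $s_j-1$ of its points outside $\sigma_j$. The probability that some other segment lies on $\ell$ is at most $m^{-1/2}$. If none does, then $\sigma\subseteq V$ requires distinct segments to cover the chosen points. A union bound over these assignments gives probability at most $(\sum_i\pi_i)^{s_j-1}\le16^{-\tau_j}$. Thus

$$\mathbb E\,\rho_j\{\sigma:\sigma\subseteq V,\ \sigma\not\subset\ell_j\}\le m^{-1/2}+16^{-\tau_j}.$$

By Markov's inequality and Step 1, with probability at least $1/2$,

$$\rho_j\{\sigma:\sigma\subseteq V\}\le5m^{-1/2}+4\cdot16^{-\tau_j}\le e^{-\tau_j/4}.$$

For the last inequality, each summand is at most $\frac12e^{-\tau_j/4}$, since $1\le\tau_j\le L_0$ and $m$ is large.

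**Step 3: the labels retain entropy.** The law of $\sigma_j$ given $(V,\mathbf X,\mathbf Z)$ is supported on segments inside $V$. Its divergence from $\rho_j$ is therefore at least $-\log\rho_j\{\sigma\subseteq V\}$. Step 2 gives $I(\sigma_j;V\mid\mathbf X,\mathbf Z)\ge\tau_j/8$. By conditional independence of the segments,

$$H(V\mid\mathbf X,\mathbf Z)\ge\sum_jI(\sigma_j;V\mid\mathbf X,\mathbf Z)\ge\frac\Sigma{24}\ge2\theta|U|.$$

Given $\mathbf X$, the observed labels in the block have entropy at most $nP(U)\le\theta|U|$. Hence $H(V\mid\text{all data})\ge\theta|U|$.

Let $\bar e$ be the learner's error probability averaged over $U$, and let $H_2$ be the binary entropy. Fano's inequality at each point, together with concavity, gives $H(V\mid\text{all data})\le|U|H_2(\bar e)$. Thus $\bar e\ge c$ in every block. The Bayes risk is at least $c\gamma\ge c'\min\{1,d\sum_j\tau_j/n\}$. ∎

### A.3. Proof of Theorem 4.3

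Put $\phi_d(t)=d+d\log(1+t/d)$. This function is concave and increasing. For a class of growth dimension at most $d$, it bounds the logarithm of the number of patterns on any $t\ge0$ points. From $\log y\le y-1$ we obtain

$$\phi_d(t)\le d(1+\log s)+t/s\qquad(s\ge1).\tag{A.1}$$

**Lemma A.2.** *Let $(X_i,Z_i)_{i\le r}$ be i.i.d., let $\mathcal U$ be a class of functions into a finite set, and let $0\le\psi(x,z,a)\le\Psi(x,z)\le1$. Suppose that $\mathcal U$, restricted to the sample points with $\Psi>0$, has growth dimension at most a random integer $D\ge1$. Then*

$$\mathbb E\sup_{u\in\mathcal U}\Big|\mathbb E\psi(X,Z,u(X))-\frac1r\sum_i\psi(X_i,Z_i,u(X_i))\Big|\le C\sqrt{\frac{\mathbb ED\cdot\mathbb E\Psi^2}r}.$$

*Proof.* We use Dudley's extraction argument. Fix the sample, and write $\Psi_i=\Psi(X_i,Z_i)$ and $\varrho^2=\sum_i\Psi_i^2$. We may assume $\varrho>0$.

For $0<\delta\le1$, let $M(\delta)$ be the largest number of vectors $(\psi(X_i,Z_i,u(X_i)))_i$ at pairwise Euclidean distance greater than $\delta\varrho$. The corresponding functions disagree pairwise with probability greater than $\delta^2$ under the weights $\Psi_i^2/\varrho^2$. By a union bound, some $\lceil2\delta^{-2}\log M(\delta)\rceil$ draws from these weights separate all pairs. Applying (A.1) with $s=4/\delta^2$ gives $\log M(\delta)\le CD\log(2/\delta)$.

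Symmetrization and the entropy integral (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8) bound the left side of the claim by

$$\frac Cr\,\mathbb E\Big[\varrho\int_0^1\sqrt{1+\log M(\delta)}\,d\delta\Big]\le\frac Cr\,\mathbb E[\varrho\sqrt D].$$

The Cauchy–Schwarz inequality completes the proof. ∎

For $J\subseteq\{j:\tau_j\le L_0/5\}$, define

$$N_J(L)=v+d\sum_{j\in J}\tau_{W_j}(L)+d(m-|J|)L_0 .$$

**Lemma A.3.** *Let $Q_1,Q_2\subseteq\mathcal X$ be random sets independent of $14r$ fresh examples, and suppose the learner can tell which of these examples lie in each set. Let $L_1,L_2\ge L_0$ be known numbers with $dL_k\ge\phi_d(r\,\mathbb EP(Q_k))$. Then some learner outputs $h:\mathcal X\to\{0,1\}$ with*

$$r\,\mathbb EP(Q_k\cap\{h\ne h^*\})\le CN_J(L_k),\qquad k=1,2.$$

*Proof.* Split the examples into 14 batches of size $r$. Condition on $Q_1,Q_2$ during Steps 1 and 2, and put

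$$\omega=1+\sum_k\frac{\phi_d(rP(Q_k))}{dL_k}.$$

Concavity gives $\mathbb E\omega\le3$.

**Step 1: weighted likelihood.** Fix $j\in J$ and drop its index. On one batch, let $\hat g\in\mathcal G$ maximize

$$\sum_k\frac1{L_k}\sum_{i:X_i\in Q_k}\log W(Z_i\mid g(X_i)),$$

with a fixed rule for ties. Write $\lambda_i(g)=W(Z_i\mid g(X_i))/W(Z_i\mid g^*(X_i))$. The weighted sum of the $\log\lambda_i(\hat g)$ is nonnegative. For every $\lambda>0$,

$$\log_+\frac1{4\lambda}+\log\lambda=\log\max\{\lambda,\tfrac14\}\le2\log\frac{1+\lambda}2.$$

Therefore

$$\sum_k\frac1{L_k}\sum_{i:X_i\in Q_k}\log_+\frac1{4\lambda_i(\hat g)}\le\sum_k\frac2{L_k}\max_g\ \log\prod_{i:X_i\in Q_k}\frac{1+\lambda_i(g)}2 .$$

Given the inputs, each product has mean at most 1. By Jensen's inequality, each maximum has conditional mean at most the logarithm of the number of patterns on the inputs in $Q_k$. The right side thus has mean at most $2d\omega$.

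Now fix $k$, write $\tau=\tau_W(L_k)$, and define

$$w(x,z,a)=\min\Big\{1,\ \frac1{L_k}\log_+\frac{W(z\mid g^*(x))}{4W(z\mid a)}\Big\},$$

with $w=0$ when the numerator vanishes. We have shown that

$$\mathbb E\sum_{i:X_i\in Q_k}w(X_i,Z_i,\hat g(X_i))\le2d\omega.\tag{A.2}$$

Since $j\in J$, (3.2) gives $\tau\le L_k/5$. Hence, for $a\ne g^*(x)$,

$$\mu(x,a):=\mathbb E[w(x,Z,a)\mid X=x]\ge\frac1\tau-\frac{1+\log4}{L_k}\ge\frac1{2\tau}.\tag{A.3}$$

**Step 2: voting on features.** Let $e_1,e_2$ be as in Lemma 4.1 for $\hat g$, and fix $A\subseteq Q_k$. Apply Lemma A.2 with $\psi=1_Aw$ and $\Psi=1_A$. Together with (A.2) and (A.3), this gives

$$\frac1{2\tau}\int_Ae_2\,dP\le\frac{2d\omega}r+C\sqrt{\frac{dP(A)}r}.$$

So $e_2$ is $(C\omega d\tau^2/r)$-light on $Q_k$.

Next, let $a(x)\ne g^*(x)$ attain the maximum defining $e_1(x)$. This choice does not depend on the batch. Take

$$\Psi(x,z)=1_A(x)\frac{w(x,z,a(x))}{2\tau\mu(x,a(x))},\qquad\psi(x,z,b)=\Psi(x,z)\,1[b=a(x)].$$

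By (A.3), $\psi\le1_Aw$ and $\Psi\le1$. Also $\mathbb E[\Psi\mid X]=1_A(X)/(2\tau)$, so $\mathbb E\Psi^2\le P(A)/(2\tau)$. Lemma A.2 and (A.2) now give

$$\frac1{2\tau}\int_Ae_1\,dP\le\frac{2d\omega}r+C\sqrt{\frac{dP(A)}{\tau r}}.$$

So $e_1$ is $(C\omega d\tau/r)$-light on $Q_k$.

Let $\bar g_j$ be the vote over the first seven batches, and write $\tau_{jk}=\tau_{W_j}(L_k)$. Applying Lemma 4.1 and averaging over $Q_1,Q_2$ yields

$$r\,\mathbb EP\big(Q_k\cap\{\bar g_j\notin\{g_j^*,\bot\}\}\big)\le Cd\tau_{jk},\qquad r\,\mathbb EP\big(Q_k\cap\{\bar g_j=\bot\}\big)\le Cd\tau_{jk}^2.\tag{A.4}$$

For $j\notin J$, set $\bar g_j\equiv\bot$.

**Step 3: a small class for the labels.** Write $N_k=N_J(L_k)$. For $g_j\in\mathcal G_j$, let $\tilde g_j$ equal $g_j$ where $\bar g_j=\bot$, and equal $\bar g_j$ elsewhere. Let $\mathcal H$ consist of all functions $f(\tilde{\boldsymbol g}(x),x)$ with $f\in\mathcal F$.

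The member $h^\circ$ obtained from $(f^*,\boldsymbol g^*)$ errs only where some vote is wrong. By (A.4), the quantity $\beta_k=rP(Q_k\cap\{h^\circ\ne h^*\})$ satisfies $\mathbb E\beta_k\le CN_k$.

Take a new batch. Let $D_k$ be the VC dimension of $\mathcal H$ on its inputs in $Q_k$, and let $n_{jk}$ count those inputs at which $\bar g_j=\bot$. Counting patterns on a shattered set gives

$$D_k\log2\le\phi_v(D_k)+\sum_{j\notin J}\phi_d(D_k)+\sum_{j\in J}\phi_d(n_{jk}).$$

By (A.1) with $s=4$ and $s=4m$, the first two terms total at most $Cv+Cd(m-|J|)L_0+D_k/2$. By (A.4) and concavity, $\mathbb E\phi_d(n_{jk})\le\phi_d(Cd\tau_{jk}^2)\le Cd\tau_{jk}$. Since $\log2>1/2$, we conclude that $\mathbb ED_k\le CN_k$.

**Step 4: voting on labels.** On the new batch, let $\hat h\in\mathcal H$ minimize

$$\sum_k N_k^{-1}\,\#\{i:X_i\in Q_k,\ h(X_i)\ne Y_i\},$$

again with a fixed rule for ties. Write $\mathbb E'$ for expectation given $Q_1,Q_2$ and the first seven batches. Put $\omega'=\beta_1/N_1+\beta_2/N_2$, so that $\mathbb E\omega'\le C$.

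Comparison with $h^\circ$ shows that the number of training errors of $\hat h$ in $Q_k$ has conditional mean at most $N_k\omega'$. By Sauer's lemma and Lemma A.2, for $A\subseteq Q_k$,

$$\mathbb E'P(A\cap\{\hat h\ne h^*\})\le\frac{N_k\omega'}r+C\sqrt{\frac{(1+\mathbb E'D_k)P(A)}r}.$$

Let $h$ be the vote over the last seven batches. A binary vote never abstains, so Lemma 4.1(i) gives

$$r\,\mathbb E'P(Q_k\cap\{h\ne h^*\})\le C(N_k\omega'+1+\mathbb E'D_k).$$

Taking expectations proves the lemma. ∎

*Proof of Theorem 4.3(b).* The claim is trivial for $n<14$. Otherwise apply Lemma A.3 with $r=\lfloor n/14\rfloor$, $Q_1=Q_2=\mathcal X$, sufficiently large $L_k$, and $J=\{j:1/p_{W_j}\le L_0/5\}$. By (3.2), $N_J(L)\le v+5d\sum_j\min\{1/p_{W_j},L_0\}$ for every $L$. ∎

*Proof of Theorem 4.3(a).* Let $r=\lfloor n/(14(T+1))\rfloor$. We may assume $r\ge1$ and $n\ge N$, since otherwise the claim is trivial. Take $J=\{j:\tau_j\le L_0/5\}$, so that $N_J(L_0)\le5N$.

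For $y\ge1$, put $\Lambda(y)=1+\log(1+yN/d)$. This is at least $L_0$, and it is an admissible value of $L_k$ whenever $r\,\mathbb EP(Q_k)\le yN$. We have

$$\Lambda(y)-L_0\le\log(2y)+\log\frac N{dm},\qquad \frac{d\sum_j\tau_j}{L_0}\le\min\Big\{\frac N{L_0},\,dm\Big\}.$$

By (3.2), it follows that

$$N_J(\Lambda(y))\le5N+\frac{N\log(2y)}{L_0}+dm\log\frac N{dm}\le N\Big(7+\frac{\log y}{L_0}\Big).\tag{A.5}$$

First apply Lemma A.3 with the empty set in place of $J$ and with $Q_1=Q_2=\mathcal X$. This gives a predictor $h_0$ whose error set $B=\{h_0\ne h^*\}$ satisfies $r\,\mathbb EP(B)\le C_0L_0N$, for a universal $C_0\ge1$. The label of a training example reveals whether it lies in $B$.

Set $\Delta_0=\mathcal X$ and $y_0=n/N$. For $t=1,\dots,T$, suppose that $r\,\mathbb EP(\Delta_{t-1})\le y_{t-1}N$. Apply Lemma A.3 to fresh examples with

$$(Q_1,L_1)=(\Delta_{t-1},\Lambda(y_{t-1})),\qquad(Q_2,L_2)=(B,\Lambda(C_0L_0)).$$

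By (A.5), its output $h_t$ satisfies

$$r\,\mathbb EP(B\cap\{h_t\ne h^*\})\le CN,\qquad r\,\mathbb EP(\Delta_{t-1}\cap\{h_t\ne h^*\})\le CN\Big(1+\frac{\log y_{t-1}}{L_0}\Big).\tag{A.6}$$

Put $\Delta_t=\Delta_{t-1}\cap\{h_t\ne h_0\}$. Since $\Delta_t\setminus B\subseteq\Delta_{t-1}\cap\{h_t\ne h^*\}$, the induction continues with $y_t=C_1(L_0+\log y_{t-1})$, for a universal $C_1\ge1$.

Choose $C_2\ge1$ with $C_2\ge C_1(2+\log C_2)$. Using $L_0+z\le L_0(1+z)$ for $z\ge0$, induction gives

$$y_t\le C_2\big(L_0+\operatorname{lg}^{(t)}(n/N)\big).$$

By the definition of $T$, we get $\log y_{T-1}\le CL_0$.

Output $1-h_0$ on $\Delta_T$ and $h_0$ elsewhere. The error set is $(B\setminus\Delta_T)\cup(\Delta_T\setminus B)$. The first part lies in $\bigcup_{t=1}^T(B\cap\{h_t\ne h^*\})$, and the second lies in $\Delta_{T-1}\cap\{h_T\ne h^*\}$. By (A.6), the expected risk is at most $C(T+1)N/r\le C'T^2N/n$. ∎

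### A.4. Proof of Theorem 4.5

Let $q=\lfloor\sqrt{n/(dm)}\rfloor\ge16$, $L=\log q$ and $t_j=\tau_{W_j}(L)$. Choose $(a_j,b_j)$ attaining (3.1) at level $L$.

In each of the $K$ blocks of Appendix A.2, use the points $[m]\times[q]$. Independently for each block and each $j$, let feature $j$ equal $b_j$ at exactly one uniformly random point $u$ of the group $\{j\}\times[q]$. The inequality $-\|x-u\|^2\ge0$ realizes this. Give every point of that group mass $t_j/(16n)$. The total mass is at most $dmq\log q/n\le1$, and the remainder goes to the origin.

By Lemma A.1 with $\pi=1/q$, the data without labels carry information at most $L/4$ about each hidden point. By Fano's inequality, any guess of that point fails with probability at least

$$1-\frac{L/4+\log2}L\ge\frac12.$$

A predictor that is correct on the whole group identifies the hidden point. So does an estimator $\hat g_j$ that is correct on the whole group. Each group therefore contributes at least $t_j/(32n)$ to either expected error, for a total of $K\sum_jt_j/(32n)$.

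Finally, $L\ge\frac13\log(n/(dm))$, so (3.2) gives $t_j\ge\frac13\tau_{W_j}(\log(n/(dm)))$. ∎

## B. Limitation

The rates are worst-case over classes with a common growth bound, and particular classes can gain more from WFs. The results concern expected risk and require realizability and known channels. Our learner is improper, lies outside LAC-dWFL, and is not claimed to be computationally efficient. We have not determined whether the factor $T^2$ can be removed for every channel at arbitrarily large $n$.
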